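# Geodesic Exploration-Exploitation Trade-offs in Constrained Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying the weight of an intrinsic reward moves the optimal occupancy along a curve from exploration to exploitation. Nedergaard and Morales showed that $\alpha$-information rewards make this curve an $(\alpha+2)$-geodesic, provided that every distribution over states is attainable. We replace that hypothesis with a necessary and sufficient condition, valid for every real $\alpha$ and every compact convex set of occupancies on a finite state space. For $\alpha>-1$, which includes count-based exploration, an environment with at least two degrees of freedom must essentially be a bandit. Otherwise, for almost every reward, no piece of the curve is such a geodesic. We then strengthen the uniqueness statement. On four or more states, asking for a geodesic trade-off on all planar sections of the simplex forces maximum entropy exploration, up to a rescaling of the weight. This holds among all smooth strictly concave intrinsic returns, without assuming a pointwise form, information monotonicity or a reference measure.

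## 1 Introduction

When rewards are rare, an agent needs some other reason to visit new states. Artificial curiosity (Schmidhuber, 1991) supplies one through an intrinsic reward of weight $\beta$. Two standard choices are count-based bonuses (Strehl and Littman, 2008) and the entropy of the occupancy (Hazan et al., 2019).

Nedergaard and Morales (2026) placed both in one family, the $\alpha$-information rewards, at $\alpha=0$ and $\alpha=-1$. Their geodesic theorem states that this family, alone among concave functions of the reciprocal occupancy, moves the optimum along an $(\alpha+2)$-geodesic as $\beta$ varies. The theorem assumes that policies can realize every distribution over states. The authors note that it fails without this assumption, and for compact convex sets of occupancies they obtain only continuity in $\beta$.

Part of the constrained picture is known from optimization. A regularization path is straight in the Legendre coordinates of its regularizer (Bayer and Lagarias, 1989; Alvarez et al., 2004), and such Hessian geometries have been developed for occupancies (Müller and Montúfar, 2024; Müller et al., 2024; Milosevic et al., 2026). For Shannon entropy this geometry is the information invariant one, which gives the positive result at $\alpha=-1$. For other regularizers the two geometries differ, and straightness in the first does not decide the question for the second. Relative entropy also has several axiomatic characterizations (Csiszár, 1991; Jiao et al., 2014; Trésor et al., 2026). These impose locality, sufficiency or coarse-graining axioms on the objective or on its minimizers.

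Here we determine exactly which finite environments satisfy the conclusion of the geodesic theorem (Theorem 3.3). We also show that the geodesic property, required across environments, characterizes maximum entropy exploration with none of those axioms (Theorem 4.2). The main new content is the necessity direction of each theorem. All proofs are in Appendix A.

## 2 Preliminaries

The state space $\mathcal S$ has $N<\infty$ elements. We write $\mathcal P$ for the probability simplex, $\mathcal P^\circ$ for its strictly positive part, and $T_0$ for the vectors whose entries sum to zero. Products, quotients and powers of vectors are entrywise.

### 2.1 Reinforcement learning

Up to a constant factor, the return of a policy is $\langle r,p\rangle$, where $r\in\mathbb R^{\mathcal S}$ is the reward and $p$ is the occupancy. We therefore identify an *environment* with its set $K\subseteq\mathcal P$ of attainable occupancies, assumed compact, convex and meeting $\mathcal P^\circ$. Every polytope meeting $\mathcal P^\circ$ occurs as a set of long-run occupancies: take one action per vertex, and let it draw the next state from that vertex.

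Let $A$ be the affine hull of $K$, let $T\subseteq T_0$ be its direction space, and let $d=\dim T$. The *occupancy manifold* $\mathcal M\subseteq\mathcal P^\circ$ is the relative interior of $K$.

We call $K$ *saturated* if $K=A\cap\mathcal P$, so that the dynamics impose only equality constraints. State-action occupancies of discounted problems are saturated, by the Bellman flow equations (Puterman, 1994, Section 6.9). A *polygon* is a saturated environment with $d=2$.

### 2.2 Exploration

It is convenient to work with the negative of the intrinsic return. A *cost* is a lower semicontinuous convex function $\Phi:\mathcal P\to\mathbb R\cup\{\infty\}$ that is strictly convex where finite, and is finite and three times differentiable on $\mathcal P^\circ$. Its *trade-off curve* is

$$
p_\beta=\operatorname*{arg\,max}_{p\in K}\ \{\langle r,p\rangle-\beta\Phi(p)\},\qquad \beta>0 .
$$

By compactness and uniqueness of the optimum, the curve is continuous and tends to the minimizer of $\Phi$ on $K$ as $\beta\to\infty$. Its limit points as $\beta\to0$ maximize the return.

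An *arc* is the restriction of the curve to an open interval on which it lies in $\mathcal M$. With $t=1/\beta$, arcs are characterized by $d\Phi_p=tr$ on $T$. In particular, every $p\in\mathcal M$ lies on an arc for the reward $r=d\Phi_p$. Where the Hessian $H$ of $\Phi$ is positive definite, differentiating in $t$ gives

$$
H(\dot p,y)=\langle r,y\rangle,\qquad H(\ddot p,y)=-d^3\Phi(\dot p,\dot p,y)\qquad(y\in T).\tag{1}
$$

Fix a reference distribution $u\in\mathcal P^\circ$, such as the uniform one. For a strictly concave, three times differentiable $f$, the *$f$-information reward* $f(u_s/p_s)$ has the cost $\Phi_f(p)=-\sum_sp_sf(u_s/p_s)$, extended to the boundary by limits. The *$\alpha$-information rewards* use

$$
f_\alpha(x)=\frac{4}{1-\alpha^2}\left(x^{\frac{1+\alpha}{2}}-1\right),\qquad f_{-1}(x)=\log x,\qquad f_1(x)=-x\log x .
$$

Their cost is the $\alpha$-divergence $\mathcal D_\alpha=\mathcal D_\alpha(\cdot\|u)$. In particular $\mathcal D_{-1}=\mathrm{KL}(\cdot\|u)$.

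### 2.3 Information geometry

The Fisher-Rao and Amari-Čencov tensors are

$$
g(x,y)=\sum_s\frac{x_sy_s}{p_s},\qquad C(x,y,z)=\sum_s\frac{x_sy_sz_s}{p_s^2}.
$$

They define the information invariant connections, indexed by $a\in\mathbb R$ (Čencov, 1982; Amari and Nagaoka, 2000). We treat geodesics up to monotone reparameterization, and count constant curves as geodesics. A regular curve in $\mathcal M$ is then an *$a$-geodesic* exactly when, for some scalar function $\lambda$,

$$
g(\ddot p-\lambda\dot p,\,y)=c\,C(\dot p,\dot p,y)\quad(y\in T),\qquad c=\frac{1+a}{2}.\tag{2}
$$

A geodesic of the whole simplex that lies in $\mathcal M$ also satisfies (2). Our negative results therefore exclude geodesics in that sense too.

A cost has an *$a$-geodesic trade-off on $K$* if, for every reward, its entire trade-off curve lies in $\mathcal M$ and is an $a$-geodesic.

## 3 Environments with a geodesic trade-off

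### 3.1 Two obstructions

The first obstruction is that the optimum may leave the occupancy manifold.

**Lemma 3.1.** *Let $d\ge1$. All trade-off curves of $\mathcal D_\alpha$ lie in $\mathcal M$ if and only if $K$ is saturated and $\alpha\ge-1$.*

Thus for $\alpha<-1$, even the unconstrained geodesic theorem must be read as a statement about arcs. The lemma also settles $d=1$, where every arc is a geodesic.

The second obstruction is that the optimizer and the geometry project onto the constraints differently. For a positive vector $w$, let $P_w$ be the projection onto $T$ that is orthogonal for the inner product $\sum_sw_sx_sy_s$. For $p\in A_+:=A\cap\mathcal P^\circ$, put

$$
c=\frac{\alpha+3}{2},\qquad w=u^{c-1}p^{-c},\qquad X=P_wp,\qquad 
\Delta(p)=X\wedge(P_w-P_{1/p})\frac{X^2}{p}.\tag{3}
$$

**Lemma 3.2.** *If $\alpha\in\{-3,-1\}$, every arc of $\mathcal D_\alpha$ is an $(\alpha+2)$-geodesic. For any other $\alpha$, an arc is an $(\alpha+2)$-geodesic if and only if $\Delta$ vanishes along it.*

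The two special values are the classical quadratic and entropic regularization paths.

### 3.2 The classification

Call a state *frozen* if its occupancy is constant on $K$. We say that $K$ is of *bandit type* if the remaining states split into $d+1$ nonempty blocks such that $p_s/p_{s'}$ is constant on $\mathcal M$ whenever $s$ and $s'$ share a block. Intuitively, the agent divides its time among $d+1$ arms that lead to disjoint sets of states. Apart from frozen states, the saturated examples are the models statistically equivalent to a simplex, which Nagaoka (2017) and Ohara and Ishi (2017) characterized as the doubly autoparallel ones.

**Theorem 3.3.** *Let $d\ge2$, $u\in\mathcal P^\circ$ and $\alpha\in\mathbb R$. Then $\mathcal D_\alpha$ has an $(\alpha+2)$-geodesic trade-off on $K$ if and only if $K$ is saturated and one of the following holds:*

1. *$\alpha=-1$;*
2. *$\alpha>-1$ and $K$ is of bandit type.*

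*Moreover, if $\alpha>-1$ and $K$ is not of bandit type, then for Lebesgue-almost every reward no arc, however short, is an $(\alpha+2)$-geodesic.*

The setting $K=\mathcal P$ of Nedergaard and Morales is the case of singleton blocks. Necessity is not a consequence of the doubly autoparallel classification, because (2) concerns the induced connection and does not require $\mathcal M$ to be autoparallel. Our proof continues the identity $\Delta=0$ analytically, passes to an edge of $A\cap\mathcal P$, and then slides along the edge to a vertex. In this limit the identity forces distinct vertices to have disjoint supports outside the frozen states.

Very little sequential structure is needed to destroy the property.

**Corollary 3.4.** *Consider state-action occupancies in a finite discounted Markov decision problem whose initial distribution has full support. If at least two states offer a choice of action, then $\mathcal D_\alpha$ has an $(\alpha+2)$-geodesic trade-off if and only if $\alpha=-1$.*

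For $\alpha<-1$, Theorem 3.3 excludes a geodesic trade-off through the first obstruction. The second is also present for all but finitely many values.

**Proposition 3.5.** *Let $d\ge2$ and let $K$ not be of bandit type. The values of $\alpha$ for which all arcs of $\mathcal D_\alpha$ are $(\alpha+2)$-geodesics form a finite subset of $(-\infty,-1]$ containing $-3$ and $-1$.*

## 4 Rewards with a geodesic trade-off

We now allow arbitrary costs, so the intrinsic reward at a state may depend on the whole occupancy. Two costs with the same minimizer $u\in\mathcal P^\circ$ are *equivalent* if $d\Phi=\rho\,d\Psi$ on $\mathcal P^\circ\setminus\{u\}$ for a positive function $\rho$. By the condition $d\Phi_p=tr$, equivalent costs have the same arcs in every environment, up to an occupancy-dependent rescaling of $\beta$.

### 4.1 The unconstrained environment

In the unconstrained environment, the pointwise form of the reward can be replaced by a condition at a single point.

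**Proposition 4.1.** *Suppose that a cost has an $(\alpha+2)$-geodesic trade-off on $\mathcal P$, and that its Hessian at its minimizer $u$ is a positive multiple of $g$. Then it is equivalent to $\mathcal D_\alpha(\cdot\|u)$.*

### 4.2 Across environments

A general-purpose intrinsic reward is chosen before the dynamics are known. Requiring the geodesic property across environments removes both the Hessian condition and the free parameter.

**Theorem 4.2.** *Let $N\ge4$ and $a\in\mathbb R$. If a cost $\Phi$ has an $a$-geodesic trade-off on every polygon, then $a=1$, the minimizer $u$ of $\Phi$ lies in $\mathcal P^\circ$, and $\Phi$ is equivalent to $\mathrm{KL}(\cdot\|u)$.*

Conversely, by Lemmas 3.1 and 3.2, $\mathrm{KL}(\cdot\|u)$ has a $1$-geodesic trade-off on every saturated environment, and all arcs of an equivalent cost are $1$-geodesics. The bound $N\ge4$ is sharp. For $N=3$ the only polygon is $\mathcal P$, where every $\alpha\ge-1$ qualifies.

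**Corollary 4.3.** *Let $N\ge4$. The cost $\Phi_f$ has an $a$-geodesic trade-off on every polygon if and only if $a=1$ and, for some $\eta>0$ and $b,b'\in\mathbb R$,*

$$
f(x)=\eta\log x+b+b'x\qquad\text{for }x>\min_su_s .
$$

The term $b+b'x$ only adds a constant to the objective. Necessity carries over to any nonatomic probability space of states, because densities that are constant on the cells of a finite partition form a finite model. The cells can be arbitrarily small, so $f$ is then determined on all of $(0,\infty)$.

## 5 Toy example

Take four states and uniform $u$. At each step the agent names one state in $\{1,2\}$ and one in $\{3,4\}$, and a fair coin decides which of the two it enters. The occupancies form the square

$$
p=\tfrac14(1+x,\ 1-x,\ 1+y,\ 1-y),\qquad x,y\in[-1,1].
$$

This is a polygon, and it is not of bandit type. For $r=(1,-1,2,-2)$, the count-based optimum ($\alpha=0$) satisfies

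$$
\psi(x)=t,\quad\psi(y)=2t,\qquad \psi(x)=(1-x)^{-1/2}-(1+x)^{-1/2}=x+\tfrac58x^3+O(x^5).
$$

By (2), the $2$-geodesics are straight lines in the coordinates $(\vartheta(x),\vartheta(y))$, where $\vartheta(x)=x/\sqrt{1-x^2}$. The trade-off curve starts at the origin and has

$$
\vartheta(y)/\vartheta(x)=2-\tfrac34t^2+O(t^4),
$$

so it is not straight. For maximum entropy exploration, both $\psi$ and $\vartheta$ become $\operatorname{artanh}$, and the ratio is exactly $2$.

Finiteness of $\mathcal S$ matters in Theorem 3.3. On the circle with uniform $u$, consider the densities $1+x\cos\theta+y\sin\theta$ with $x^2+y^2\le1$. Here $\mathcal D_0$ is a radial function whose derivative diverges at the boundary, so trade-off curves run along radii and stay in the interior. Each diameter is a geodesic, being the fixed set of a reflection that preserves $g$ and $C$. Yet this environment is not of bandit type.

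## 6 Conclusion

On finite state spaces, the geodesic trade-off of $\alpha$-information rewards now has an exact range of validity. In dimension at least two, maximum entropy exploration has it on all saturated environments. Rewards with $\alpha>-1$ have it only on saturated environments of bandit type, and those with $\alpha<-1$ never have it.

### 6.1 Implications for reward design

As a design principle for unknown dynamics, the geodesic property selects one exploration method up to equivalence, with only the reference distribution left to choose. Other values of $\alpha$ may still be preferable for other reasons, since our results say nothing about sample complexity. Two questions remain open: whether the set in Proposition 3.5 is always $\{-3,-1\}$, and which environments on infinite state spaces have a geodesic trade-off.

## A Proofs

### Proof of Lemma 3.1

If $K$ is not saturated, a segment from a point of $\mathcal M$ to a point of $(A\cap\mathcal P)\setminus K$ leaves $K$ at a strictly positive relative boundary point $q$. If $\alpha<-1$, then $\mathcal D_\alpha$ is continuously differentiable on the closed simplex, and we let $q$ be any relative boundary point. In either case $q\notin\mathcal M$ is the optimum for $r=\nabla\mathcal D_\alpha(q)$ and $\beta=1$.

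Conversely, if $K$ is saturated, every relative boundary point has a zero entry. For $\alpha\ge-1$, at such a point either $\mathcal D_\alpha=\infty$ or its derivative toward any point of $\mathcal M$ is $-\infty$. The point is therefore not optimal. ∎

### Proof of Lemma 3.2

The second and third derivatives of $\mathcal D_\alpha$ are diagonal, with entries $w$ and $-cw/p$. Hence (1) gives $\ddot p=cP_w(\dot p^2/p)$. For $a=\alpha+2$, equation (2) says that $\ddot p-cP_{1/p}(\dot p^2/p)\in\mathbb R\dot p$. An arc is thus a geodesic exactly when

$$
c\,\dot p\wedge(P_w-P_{1/p})(\dot p^2/p)=0 .
$$

This is automatic for $c=0$, and also for $c=1$, where $w=1/p$. Otherwise $d\mathcal D_\alpha$ is represented on $T$ by $wp/(1-c)$. Then (1) gives $t\dot p=X/(1-c)$, and the condition becomes $\Delta=0$. ∎

### Proof of Theorem 3.3

Vectors in $T$ vanish on frozen states, so these states do not affect $P_w$, $P_{1/p}$ or $\Delta$. We delete them in Steps 1–5. Points of $A$ then have a common positive total mass. The coordinate functionals $\ell_s(y)=y_s$ on $T$ are nonzero, span $T^*$, and sum to zero. Write $z=X^2/p$.

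**Step 1: bandit type implies $\Delta\equiv0$.** The space $\mathbb Rp\oplus T$ consists of vectors $y$ with $y/p$ constant on blocks. It has dimension $d+1$, so it contains all such vectors, including $z$. Write $z=kp+y$ with $y\in T$. Since $P_{1/p}p=0$, we get $(P_w-P_{1/p})z=kX$, and so $\Delta=0$.

In Steps 2–5 we assume that $c>1$ and $\Delta\equiv0$ on $A_+$, and prove that $K$ is of bandit type. Put $e=z-P_wz$, so that $P_{1/p}e=(P_{1/p}-P_w)z$. Identifying $T$ with $T^*$ through $g$, the assumption reads

$$
\Big(\sum_s\frac{X_s}{p_s}\ell_s\Big)\wedge\Big(\sum_s\frac{e_s}{p_s}\ell_s\Big)=0\qquad(p\in A_+).\tag{4}
$$

**Step 2: projections near an edge.** Let $v$ be a vertex of the polytope $\overline{A_+}$, and let $\xi$ be the direction of an edge leaving $v$. Let $q=v+\varepsilon\xi$ lie in the relative interior of that edge. Put

$$
I=\{s:q_s=0\},\qquad [x,y]=\sum_{s\notin I}w_s(q)x_sy_s .
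$$

Fix $o\in A_+$ and let $p=q+\eta(o-q)$ with $\eta\downarrow0$. Then $p_s\asymp\eta$ and $w_s\asymp\eta^{-c}$ on $I$, while $w_s\to w_s(q)$ off $I$.

*Claim. If $x(\eta)\to x^0$ and $x_s/p_s\to1$ on $I$, then $(P_wx)_s/p_s\to1$ on $I$, and $P_wx\to\frac{[x^0,\xi]}{[\xi,\xi]}\xi$.*

To see this, let $\tilde x=x-(p-q)$. Its restriction to $I$ satisfies $\tilde x_I=o(\eta)$, and $P_wx=P_w\tilde x+(p-q)$ because $p-q\in T$. The vectors of $T$ that vanish on $I$ are exactly the multiples of $\xi$. Hence $|y|=O(|y_I|)$ on a fixed complement $T'$ of $\mathbb R\xi$ in $T$.

Write $P_w\tilde x=k\xi+y$ with $y\in T'$. The residual is $w$-orthogonal to $\xi$ and to $y$, so

$$
\sum_{s\notin I}w_s(\tilde x_s-k\xi_s-y_s)\xi_s=0,
$$

$$
\sum_{s\in I}w_sy_s^2=\sum_{s\in I}w_s\tilde x_sy_s+\sum_{s\notin I}w_s(\tilde x_s-k\xi_s-y_s)y_s .
$$

The first equation gives $k=O(1+|y|)$. The second then gives $|y|=O\big(|\tilde x_I|+\eta^c(1+|y|)\big)$. Since $c>1$, it follows that $y=o(\eta)$. The first equation now gives $k\to[x^0,\xi]/[\xi,\xi]$, which proves the claim.

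**Step 3: the identity on the edge.** Apply the claim to $x=p$. It gives $X_s/p_s\to1$ on $I$ and $X\to\kappa\xi$. Since $z_s/p_s=(X_s/p_s)^2$, the claim also applies to $x=z$. It gives $e_s/p_s\to0$ on $I$ and $P_wz\to\kappa^2\mu\xi$. Here

$$
\kappa=\frac{[q,\xi]}{[\xi,\xi]},\qquad \mu=\frac{[\xi^2/q,\xi]}{[\xi,\xi]} .
$$

The limit of (4) is therefore

$$
\Big(\sum_{s\in I}\ell_s+\kappa\sum_{s\notin I}\frac{\xi_s}{q_s}\ell_s\Big)\wedge\Big(\kappa^2\sum_{s\notin I}\frac{\xi_s}{q_s}\Big(\frac{\xi_s}{q_s}-\mu\Big)\ell_s\Big)=0 .\tag{5}
$$

**Step 4: the identity at the vertex.** Split the complement of $I$ into $J=\{s:v_s>0\}$ and $B=\{s:v_s=0<\xi_s\}$. The set $B$ is nonempty because $v$ is a vertex, and $\xi_s/q_s=1/\varepsilon$ on $B$.

As $\varepsilon\downarrow0$ we have $[\xi,\xi]\asymp\varepsilon^{-c}$. The vectors $q-\varepsilon\xi=v$ and $\varepsilon\xi^2/q-\xi=-\xi v/q$ are bounded and supported on $J$. Hence

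$$
\kappa=\varepsilon+O(\varepsilon^c),\qquad \varepsilon\mu=1+O(\varepsilon^c).
$$

Since $c>1$, the first factor of (5) tends to $\sum_{s\in I\cup B}\ell_s=-\sigma$, where $\sigma=\sum_{s\in J}\ell_s$. This functional is nonzero, because $\sigma(\xi)=-\sum_{s\in B}\xi_s<0$.

Multiply the second factor by $\varepsilon/\kappa^2$. Its coefficients are then $O(\varepsilon^{c-1})$ on $B$, and tend to $-\xi_s/v_s$ on $J$. Consequently

$$
\sum_{s\in J}\frac{\xi_s}{v_s}\ell_s\in\mathbb R\sigma .\tag{6}
$$

**Step 5: disjoint supports.** Condition (6) is linear in $\xi$, and the edge directions at $v$ span $T$. So (6) holds for every $\xi\in T$. Taking $\xi\in\ker\sigma$ and evaluating (6) at $\xi$ gives $\sum_{s\in J}\xi_s^2/v_s=0$. Hence $\ell_s\in\mathbb R\sigma$ for every $s\in J$.

Partition the states into classes according to the line $\mathbb R\ell_s$. We have shown that each vertex is supported in a single class. Every class supports a vertex, since $A_+\neq\emptyset$. There are at least two classes, since $d\ge2$.

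Suppose that vertices $v,v'$ are supported in the same class, and let $v''$ be a vertex supported in another. On the first class, the vectors $v-v''$ and $v'-v''$ of $T$ restrict to $v$ and $v'$. The restriction of $T$ to a class is one-dimensional, so $v$ and $v'$ are proportional. They have equal mass, so $v=v'$.

The supports of the vertices therefore partition the states. The vertices are then linearly independent, so there are $d+1$ of them. Their supports are the blocks required for bandit type.

**Step 6: conclusion.** Let $\alpha>-1$, that is $c>1$, and suppose that $K$ is not of bandit type. The function $\Delta$ is real-analytic on the connected set $A_+$, and is not identically zero by Steps 2–5. Its zero set is therefore null. So is the image $Z\subset T^*$ of that set under the smooth map $p\mapsto d\mathcal D_\alpha|_T$.

By Lemma 3.2, a geodesic arc for the reward $r$ requires $tr|_T\in Z$ for a whole interval of $t$. By Fubini's theorem, such rewards form a null set. This proves the last assertion of the theorem, and with Lemma 3.1 it gives necessity. Sufficiency follows from Lemmas 3.1 and 3.2 and Step 1. ∎

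### Proof of Corollary 3.4

The environment is saturated. The occupancy of each deterministic stationary policy is a vertex whose support is the graph of that policy (Puterman, 1994, Section 6.9). There are at least four such vertices, so $d\ge2$.

In a saturated environment of bandit type, the description of $\mathbb Rp\oplus T$ in Step 1 shows that distinct vertices share only frozen coordinates. Let $s_1$ and $s_2$ offer a choice, and take two deterministic policies that differ at $s_1$ and agree at $s_2$. Their supports share a pair $(s_2,b)$. This pair is not frozen, because another policy avoids it. So the environment is not of bandit type, and Theorem 3.3 applies. ∎

### Proof of Proposition 3.5

The set contains $-3$ and $-1$ by Lemma 3.2. Every point of $\mathcal M$ lies on an arc, so any other $\alpha$ in the set has $\Delta\equiv0$ on $\mathcal M$. Step 6 excludes this for $\alpha>-1$.

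Fix $p\in\mathcal M$ and a component of $\Delta(p)$ that is nonzero for $c=2$. This component is a rational function of the weights $w_s=u_s^{-1}(u_s/p_s)^c$, and its denominator does not vanish for positive weights. Its numerator is a finite real exponential sum in $c$ that is not identically zero. Such a sum has finitely many real zeros. ∎

### Proof of Proposition 4.1

Taking $r=0$ shows that $u\in\mathcal P^\circ$. Now fix a nonconstant $r$. By the implicit function theorem and (1), the curves of $\Phi$ and $\mathcal D_\alpha$ extend in a continuously differentiable way to $t=0$, where they leave $u$ in the same direction.

The initial arc of $\mathcal D_\alpha$ is an $(\alpha+2)$-geodesic, by Lemma 3.2 and Step 1 above. It leaves every compact subset of $\mathcal P^\circ$, so it covers the entire geodesic ray from $u$ in that direction. By uniqueness of geodesics, it contains the curve of $\Phi$.

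Given $p\in\mathcal P^\circ\setminus\{u\}$, apply this to $r=d\Phi_p$. Then $p$ lies on the curve of $\mathcal D_\alpha$ for $r$, so $(d\mathcal D_\alpha)_p$ is a positive multiple of $d\Phi_p$. ∎

### Proof of Theorem 4.2

Taking $r=0$ on a polygon that contains the minimizer $u$ shows that $u\in\mathcal P^\circ$. Put $c=(1+a)/2$.

**Step 1: $c\ne0$.** If $c=0$, geodesics are straight segments. In any polygon, choose two rewards that are not proportional on $T$ and are uniquely maximized at the same vertex. Both trade-off curves cover the open segment from the minimizer of $\Phi$ on the polygon, which is interior, to that vertex. At a point of this segment, $d\Phi|_T$ is a positive multiple of both rewards. This is a contradiction.

**Step 2: a polynomial identity.** The Hessian $H$ is positive definite on $T_0$ on a dense open subset of $\mathcal P^\circ$. Indeed, $d\Phi$ is injective and continuous, hence open, so Sard's theorem prevents $\det H$ from vanishing on an open set. Fix $p\ne u$ in this subset.

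Take $Y\in T_0\setminus\{0\}$ with $d\Phi(Y)=0$, and $X\in T_0$ with $H(X,Y)=0$ and $d\Phi(X)\neq0$. Consider the polygon through $p$ with $T=\operatorname{span}(X,Y)$, and the reward $r=d\Phi_p$. By (1), after rescaling $X$,

$$
\dot p=X,\qquad \ddot p\in-\frac{d^3\Phi(X,X,Y)}{H(Y,Y)}\,Y+\mathbb RX .
$$

Test (2) against $g(X,X)Y-g(X,Y)X$, which is $g$-orthogonal to $X$. This gives

$$
-\frac{d^3\Phi(X,X,Y)}{H(Y,Y)}\big[g(X,X)g(Y,Y)-g(X,Y)^2\big]
=c\,C\big(X,X,\,g(X,X)Y-g(X,Y)X\big).\tag{7}
$$

Both sides are homogeneous quartic polynomials in $X$. The admissible $X$ are dense in the hyperplane $H(\cdot,Y)=0$. Hence (7) holds for all *complex* $X$ with $H(X,Y)=0$, where all forms are extended multilinearly. We will choose $X$ so that the bracket vanishes, which eliminates the unknown third derivative.

**Step 3: a generic property of $g$ and $C$.** Let $L\subseteq T_0$ be three-dimensional, which is possible because $N\ge4$. In $g$-orthonormal coordinates on $L\otimes\mathbb C$, let $S(n)$ be the matrix of $C(n,\cdot,\cdot)$, and define the quartic

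$$
\delta(n)=n^{\mathsf T}\operatorname{adj}(S(n))\,n .
$$

It does not depend on the choice of orthonormal coordinates. Call the pair $(p,L)$ *good* if $\delta$ has eight distinct, hence simple, zeros on the projective conic $g(n,n)=0$. Equivalently, the binary octic $\delta\big(\sigma^2-\tau^2,\ i(\sigma^2+\tau^2),\ 2\sigma\tau\big)$ has nonzero discriminant.

We show that good pairs are dense. The discriminant is real-analytic on the manifold of points $p\in\mathcal P^\circ$ equipped with a $g$-orthonormal triple in $T_0$. This manifold is connected for $N\ge5$. For $N=4$ it has two components, exchanged by reversing one vector. So it suffices to exhibit one good pair.

Split the states into four blocks indexed by $(\mathbb Z/2)^2$, and let $p$ give each block mass $1/4$. If $\chi_1,\chi_2,\chi_3$ are the nontrivial characters, the vectors $p\chi_j$ are orthonormal. The value $C(p\chi_j,p\chi_k,p\chi_l)$ is $1$ for distinct indices and $0$ otherwise. Therefore

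$$
S(n)=\begin{pmatrix}0&n_3&n_2\\ n_3&0&n_1\\ n_2&n_1&0\end{pmatrix},\qquad
\delta(n)=\Big(\sum_jn_j^2\Big)^2-2\sum_jn_j^4 .
$$

The octic is $-4(\sigma^8+14\sigma^4\tau^4+\tau^8)$, which has eight distinct roots.

**Step 4: the gradient of $\Phi$ is an eigenvector of $H$ relative to $g$.** Let $(p,L)$ be good, with $p$ as in Step 2 and $d\Phi|_L\ne0$. Choose a $g$-orthonormal basis $e_1,e_2,e_3$ of $L$ with $d\Phi(e_1)=d\Phi(e_2)=0$. For real $\theta$, put

$$
Y=e_1\cos\theta+e_2\sin\theta,\qquad n=e_3+i(-e_1\sin\theta+e_2\cos\theta),\qquad \gamma=-\frac{H(n,Y)}{H(Y,Y)} .
$$

Then $g(Y,Y)=1$ and $g(n,n)=g(n,Y)=0$. The vector $X=n+\gamma Y$ satisfies $H(X,Y)=0$, $g(X,Y)=\gamma$ and $g(X,X)=\gamma^2$. The left side of (7) vanishes, and the right side equals $-c\gamma\,C(X,X,n)$. Since $c\neq0$,

$$
\gamma\,(b_0+2b_1\gamma+b_2\gamma^2)=0,\qquad b_0=C(n,n,n),\quad b_1=C(n,n,Y),\quad b_2=C(n,Y,Y).
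$$

All these quantities extend meromorphically to $\theta\in\mathbb C$. If $\gamma\not\equiv0$, the second factor vanishes identically, and so

$$
(b_1+b_2\gamma)^2=b_1^2-b_0b_2=\delta(n(\theta)).\tag{8}
$$

The last equality uses $n\times Y=-in$ together with the identity

$$
(x\times y)^{\mathsf T}\operatorname{adj}(S)(x\times y)=(x^{\mathsf T}Sx)(y^{\mathsf T}Sy)-(x^{\mathsf T}Sy)^2
$$

for symmetric $3\times3$ matrices $S$.

The map $\theta\mapsto[n(\theta)]$ is a local biholomorphism onto the conic minus two points. Since $(p,L)$ is good, the right side of (8) has a simple zero. This is impossible for the square of a meromorphic function. Hence $\gamma\equiv0$, and taking real parts for real $\theta$ gives $H(e_3,e_1)=H(e_3,e_2)=0$.

Let $\nu_L$ be the $g$-gradient of $\Phi$ within $L$, which is a multiple of $e_3$. We have shown that $H(\nu_L,\cdot)\wedge d\Phi=0$ on $L$ for a dense set of pairs $(p,L)$. By continuity this holds for all pairs. Letting $L$ range over the subspaces that contain the full $g$-gradient $\nu$, we obtain

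$$
H(\nu,\cdot)\wedge d\Phi=0\quad\text{on }T_0,\ \text{at every point of }\mathcal P^\circ.\tag{9}
$$

**Step 5: integration.** Fix a Euclidean norm on $T_0^*$. By (9), the unit covector $d\Phi/|d\Phi|$ is constant along integral curves of the $C^1$ vector field $\nu/|d\Phi|$ on $\mathcal P^\circ\setminus\{u\}$. Fix $p\ne u$ in $\mathcal P^\circ$, and let $r$ represent this covector at $p$. The integral curve through $p$ solves $\dot q=q(r-\langle r,q\rangle)$, so

$$
q_\tau=\frac{p\,e^{\tau r}}{\langle p,e^{\tau r}\rangle}.
$$

This expression lies in $\mathcal P^\circ$ for all real $\tau$, so the integral curve extends backward until it reaches $u$.

Suppose that it never does. Then $d\Phi$ at $q_\tau$ is a positive multiple of $r$ for all $\tau<0$, and strict convexity gives $\langle r,q_\tau-u\rangle>0$. But $\langle r,q_\tau\rangle\to\min_sr_s<\langle r,u\rangle$ as $\tau\to-\infty$, a contradiction.

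Hence $u=q_{-\tau}$ for some $\tau>0$, that is, $\log(p/u)=\tau r+\text{const}$. The left side represents $d\,\mathrm{KL}(\cdot\|u)$ at $p$. Thus $\Phi$ is equivalent to $\mathrm{KL}(\cdot\|u)$.

**Step 6: $a=1$.** Choose $p\in\mathcal P^\circ$ such that $h=\log(p/u)-\mathrm{KL}(p\|u)$ takes at least three values. The vectors $X=ph$ and $z=p(h^2-\langle p,h^2\rangle)$ lie in $T_0$. They are linearly independent, because a nonzero polynomial of degree at most two has at most two roots.

In the polygon through $p$ with $T=\operatorname{span}(X,z)$, the arc of $\mathrm{KL}(\cdot\|u)$ for the reward $h$ passes through $p$ with velocity $X$. It is a $1$-geodesic by Lemma 3.2. It is also an $a$-geodesic, by Step 5 and the hypothesis. Subtracting the two versions of (2) gives $(c-1)P_{1/p}(X^2/p)\in\mathbb RX$. Since $P_{1/p}(X^2/p)=z$, we conclude that $c=1$, so $a=1$. ∎

### Proof of Corollary 4.3

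Sufficiency follows from Theorem 3.3. For necessity, write $\Phi_f(p)=\sum_su_s\phi(x_s)$, where $x=p/u$ and $\phi(x)=-xf(1/x)$. By Jensen's inequality the minimizer is $u$. Theorem 4.2 gives $a=1$, and shows that for each $p\in\mathcal P^\circ$ the $N$ points $(\log x_s,\phi'(x_s))$ are collinear.

Label the states so that $u_1$ is smallest, and fix $x_1\in(0,1/u_1)$. Since $N\ge4$, all sufficiently small $x_2,x_3>0$ occur together with $x_1$ for some $p$. So the points $(\log x,\phi'(x))$ with small $x$ lie on one line, and that line also contains the point for $x_1$.

Hence $\phi'(x)=\eta\log x+\text{const}$ on $(0,1/u_1)$, with $\eta>0$ by strict convexity. Integrating and substituting into $f(x)=-x\phi(1/x)$ gives the stated form. ∎
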